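\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fen}{F^{\mathrm{en}}}
\newcommand{\Fdis}{F^{\mathrm{dis}}}

\title{Several dampers on a mass--spring chain --\\
the string limit of the trace and of the optimal positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total average energy and the total average displacement of a chain of $n$ masses with any number of viscous dampers. Truhar and Veseli\'c showed that, for one damper at a fixed relative position in a homogeneous chain, the optimal traces divided by $n$ and $n^3$ have limits. Our first result extends this convergence to any number of dampers and to general masses and stiffnesses, and identifies the limit with the criterion of a damped string, provided that the string has no undamped mode. The second result concerns the homogeneous chain. There the relative error is at most $ck_*^2/n$, where $k_*$ is the largest dominant index, uniformly in the number, the positions and the viscosities of the dampers. The order $1/n$ is sharp. It follows that the optimal stable configurations of $r$ dampers approach a set independent of $n$, which is the asymptotic form of a conjecture of Truhar and Veseli\'c. We close with examples, one of which shows that stability cannot be omitted.
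\end{abstract}

\section{Introduction}

Choosing the positions and viscosities of dampers is a nonconvex problem whose cost grows quickly with the size of the structure. One would therefore like to know whether the answer settles down as the model is refined. In this paper we treat that question for one-dimensional structures with several dampers.

Consider the system
\begin{equation}\label{sys}
M\ddot{\mathbf x}+D\dot{\mathbf x}+K\mathbf x=0,\qquad
D=\sum_{a=1}^r v_a\,\mathbf e_{\ell_a}\mathbf e_{\ell_a}^T ,
\end{equation}
in which a damper of viscosity $v_a>0$ is attached to the mass number $\ell_a$, and
\[
M=\diag(m_1,\dots,m_n),\qquad
K=\begin{bmatrix}
\kappa_1+\kappa_2&-\kappa_2&\\
-\kappa_2&\ddots&-\kappa_n\\
&-\kappa_n&\kappa_n+\kappa_{n+1}
\end{bmatrix},\qquad m_j,\kappa_j>0 .
\]
The chain is \emph{homogeneous} if all $m_j=\kappa_j=1$, and \emph{stable} if it has no undamped mode. We fix a finite set $\mathcal I$ of indices of dominant eigenfrequencies, put $k_*=\max\mathcal I$, and use two criteria:
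\begin{itemize}
\item[i)] \textbf{the total average energy},
\item[ii)] \textbf{the total average displacement}.
\end{itemize}
Each is the trace of the solution of a Lyapunov equation. For the first criterion see \cite{CNRV,VesBook}, and \cite{Nakic} in infinite dimensions. The second was introduced in \cite{TV}.

The closest earlier work is that of Truhar and Veseli\'c \cite[Theorems 1 and 2]{TV}. For the homogeneous chain with one damper at a fixed relative position, they show that the two optimal traces, divided by $n$ and $n^3$, converge. Their proof uses the explicit one-damper formula of \cite{Ves90}. It gives neither a rate nor uniformity in the position, so it does not yield convergence of the minimizers. They conjecture that the optimal positions of $r\ge2$ dampers do not depend on $n$, and they pose the case of general $m_j,\kappa_j$ as a further problem.

Since then, Tamba\v ca and Truhar \cite{TT} have derived gradient formulas for several dampers on a finite element string and have examined the influence of $n$ numerically. Placement algorithms for a given $n$ appear in \cite{NT,UGT}. For the continuous string with one damper, other criteria are treated in \cite{AHT,MGT}. We know of no convergence theorem for the criteria i) and ii) with several point dampers. Convergence of solutions on bounded time intervals is not enough for this purpose, because the criteria are integrals over $(0,\infty)$ and such discretizations do not decay uniformly in $n$, cf.\ \cite{BIW}.

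We prove three results, each for both criteria.

The first (Theorem \ref{T1}) covers general masses, stiffnesses and dampers. If the mass and damping distributions converge weakly to those of a stable string, then the scaled criteria converge to the criteria of that string. If the string has undamped modes, we give a sharp bound for the defect.

The second (Theorem \ref{T2}) is a uniform estimate for the homogeneous chain. If $F_N$ is its scaled criterion and $F$ is the criterion of the string with the same dampers, then
\[
|F_N-F|\le c\,\frac{k_*^2}{n+1}\,F\qquad\text{for every diagonal }D\ge0,
\]
with an absolute constant $c$. Thus the dampers may depend on $n$ in any way, and $k_*$ may grow like $o(\sqrt n)$.

The third (Theorem \ref{T3}) says that, for every $r$, the optimal values over stable configurations converge and the optimal configurations approach a set independent of $n$. The available positions change with $n$, so we understand the conjecture of \cite{TV} in this asymptotic sense.

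Section \ref{S2} defines the criteria. Section \ref{S3} puts chains and strings into a common setting. A trace formula is derived in Section \ref{S31}, and the three theorems are proved in Sections \ref{S32}--\ref{S34}. Section \ref{S4} evaluates the limit of \cite[Theorem 1]{TV} in closed form, and shows that stability is needed in Theorem \ref{T3} and that the order $1/n$ is attained.

Throughout, $N=n+1$ and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. We write $f\lesssim g$ if $f\le cg$ with an absolute constant $c$.

\section{Optimization criteria}\label{S2}

Let $\Phi^TM\Phi=I$ and $\Phi^TK\Phi=\Omega^2$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$ and $0<\omega_1<\dots<\omega_n$. In the variable $y=(\Omega\Phi^{-1}\mathbf x,\Phi^{-1}\dot{\mathbf x})$, equation \eqref{sys} becomes
\begin{equation}\label{A}
\dot y=Ay,\qquad A=\begin{bmatrix}0&\Omega\\-\Omega&-C\end{bmatrix},\qquad C=\Phi^TD\Phi ,
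\end{equation}
and $\|y\|^2$ is twice the energy. With $J=I\oplus(-I)$ we have $A^*=JAJ$. Put $e_{k,1}=(\mathbf e_k,0)$, $e_{k,2}=(0,\mathbf e_k)$ and
\begin{equation}\label{X}
X_{k,i}=\int_0^\infty\|e^{At}e_{k,i}\|^2\,dt\in(0,\infty],\qquad i=1,2 .
\end{equation}

\subsection{Optimization criterion -- average total energy}

The first criterion is
\begin{equation}\label{en}
\Fen=\sum_{k\in\mathcal I}(X_{k,1}+X_{k,2}).
\end{equation}
For a stable system it is the trace of the solution of $AX+XA^T=-Z$ with $Z=Z_{\mathcal I}\oplus Z_{\mathcal I}$, where $Z_{\mathcal I}$ projects onto the coordinates in $\mathcal I$.

\subsection{Optimization criterion -- average total displacement}

The second criterion is
\begin{equation}\label{dis}
\Fdis=\sum_{k\in\mathcal I}\omega_k^{-2}X_{k,1}.
\end{equation}
It corresponds to $Z=\Omega^{-2}Z_{\mathcal I}\oplus0$, as in \cite[Theorem 2]{TV}. Since $A^*=JAJ$, it is proportional to the mean of $\int_0^\infty\|Z_{\mathcal I}\Phi^{-1}\mathbf x(t)\|^2dt$ over all initial data of unit energy. For $M\ne I$ the displacement is thus measured in the mass norm.

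\section{Vibrations of the string and of the discrete model}\label{S3}

We use the phase space construction of Veseli\'c \cite{Ves04}. By a \emph{system} we mean an equation $T\ddot u+G\dot u+u=0$ in a separable complex Hilbert space $V$, where $T\ge0$ is of trace class and $G\ge0$ is Hilbert--Schmidt. For $y=(u,T^{1/2}\dot u)$ it reads
\[
L\dot y=y,\qquad L=\begin{bmatrix}-G&-T^{1/2}\\T^{1/2}&0\end{bmatrix}.
\]
The operator $L$ is dissipative and Hilbert--Schmidt. Its kernel $(\ker T\cap\ker G)\oplus\ker T$ reduces it. On the orthogonal complement, $A=L^{-1}$ generates a contraction semigroup.

Let $\omega_1^{-2}\ge\omega_2^{-2}\ge\dots$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $u_j$. Put $e_{k,1}=(u_k,0)$ and $e_{k,2}=(0,u_k)$, and define the criteria by \eqref{X}--\eqref{dis}. An \emph{undamped mode} is an eigenvector of $T$, with positive eigenvalue, that lies in $\ker G$. The system is \emph{stable} if it has none. The choice $T=\Omega^{-2}$, $G=\Omega^{-1}C\Omega^{-1}$ gives back \eqref{A}.

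A string with finite mass measure $\mu$ and finite damping measure $\nu$,
\[
\mu\,u_{tt}+\nu\,u_t-u_{xx}=0,\qquad u(0,t)=u(1,t)=0,
\]
is such a system. Take $V=H_0^1(0,1)$ with $\|u\|^2=\int|u'|^2$, define $g_x\in V$ by $\langle u,g_x\rangle=u(x)$, and set
\[
T=\int g_xg_x^*\,d\mu(x),\qquad G=\int g_xg_x^*\,d\nu(x).
\]
The positive eigenvalues of $T$ are simple, and each $u_j$ has finitely many zeros \cite{KK}. If $\operatorname{supp}\mu=[0,1]$, then $T$ is injective. The map $x\mapsto g_xg_x^*$ is continuous from $[0,1]$ into the trace class. Hence \emph{weak convergence of the measures implies convergence of $T$ and $G$ in trace norm}.

Every chain is a string. Choose a time scale $\tau_n>0$ and put
\begin{equation}\label{embed}
R_n=\sum_{j=1}^{N}\frac1{\kappa_j},\quad
x_j=\frac1{R_n}\sum_{l=1}^j\frac1{\kappa_l},\quad
\mu_n=\frac{R_n}{\tau_n^2}\sum_{j=1}^nm_j\delta_{x_j},\quad
\nu_n=\frac{R_n}{\tau_n}\sum_{a=1}^rv_a\delta_{x_{\ell_a}} .
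\end{equation}
Here $(\ker T)^\perp$ consists of the functions that are linear between the nodes. Such a function with nodal values $\mathbf x$ has $\|u\|^2=R_n\mathbf x^*K\mathbf x$. The generator of the string $(\mu_n,\nu_n)$ is therefore unitarily equivalent to $\tau_n$ times the matrix \eqref{A}, and its criteria are $\Fen/\tau_n$ and $\Fdis/\tau_n^3$.

\subsection{A trace formula for arbitrary damping}\label{S31}

We begin with two known facts. First, for $y\perp\ker L$,
\begin{equation}\label{inv}
\int_0^\infty\|e^{At}y\|^2dt=\int_0^\infty\|e^{Lt}Ly\|^2dt ,
\end{equation}
cf.\ \cite{Zwart}. Indeed, $(\lambda-A)^{-1}y=-\lambda^{-1}(\lambda^{-1}-L)^{-1}Ly$, and $f(\lambda)\mapsto\lambda^{-1}f(\lambda^{-1})$ is a unitary involution of the Hardy space $H^2$ of the right half-plane.

Second, let $P$ be the orthogonal projection onto the closed span of the eigenvectors of $L$ with eigenvalues in $\ii\mathbb R$. By dissipativity these vectors are annihilated by $G\oplus0$, so they are eigenvectors of $L^*$ and of the undamped operator as well. Thus $P$ reduces $L$, and $e^{Lt}$ is unitary on its range. A Hilbert space contraction semigroup tends strongly to zero if its generator has countable spectrum and no eigenvalues on $\ii\mathbb R$ \cite{AB,LV}. Applied to $L^*$ on $\ker P$, this gives $e^{Lt}e^{L^*t}\to P$ strongly. Since $L+L^*=-2(G\oplus0)$, we obtain
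\begin{equation}\label{gram}
2\int_0^\infty e^{Lt}(G\oplus0)e^{L^*t}dt=I-P .
\end{equation}

Now let $\omega_k$ be simple and let $\gamma=\langle Gu_k,u_k\rangle>0$. Put $z=1/(\ii\omega_k)$ and $d=(Gu_k,0)$. An eigenvector of $L$ for $\pm z$ would be a multiple of $(u_k,\pm\ii u_k)$ annihilated by $G\oplus0$, which is impossible. Since $L$ is compact, we can define the Hilbert--Schmidt operators
\[
S_1=\frac L2\big[(z-L)^{-1}+(-z-L)^{-1}\big],\qquad
S_2=\frac L{2\ii}\big[(z-L)^{-1}-(-z-L)^{-1}\big].
\]

\begin{prop}\label{P1}
The operator $W=\int_0^\infty e^{Lt}dd^*e^{L^*t}dt$ satisfies
\begin{equation}\label{W}
0\le W\le\frac\gamma2(I-P),\qquad LW+WL^*=-dd^*,\qquad X_{k,i}=\tr(S_iWS_i^*)<\infty .
\end{equation}
If $G$ has rank one, then $W=\frac\gamma2(I-P)$.
\end{prop}

\begin{proof}
The Cauchy--Schwarz inequality gives $dd^*\le\gamma(G\oplus0)$, with equality in rank one. With \eqref{gram} this proves the first and the last assertion. The Lyapunov equation follows by differentiating $e^{Lt}We^{L^*t}=\int_t^\infty e^{Ls}dd^*e^{L^*s}ds$ at $t=0$. Finally, $(\pm z-L)(e_{k,1}\pm\ii e_{k,2})=d$, so $Le_{k,i}=S_id$. Since $S_i$ commutes with $L$, formula \eqref{inv} gives $X_{k,i}=\int_0^\infty\|S_ie^{Lt}d\|^2dt=\tr(S_iWS_i^*)$.
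\end{proof}

The bound on $W$ involves no decay rate. This is what allows the passage to the limit.

\subsection{Limit of the trace -- general masses and stiffnesses}\label{S32}

Suppose that $T$ is injective with simple eigenvalues. The range of $P$ is then spanned by the vectors $(u_j,\pm\ii u_j)$ with $Gu_j=0$, on which $L=\pm1/(\ii\omega_j)$. The numbers $\Delta_{k,i}=\frac\gamma2\|S_iP\|_F^2$ are therefore
\begin{equation}\label{Delta}
\Delta_{k,1}=\gamma\sum_{j:\,Gu_j=0}\frac{\omega_k^4}{(\omega_j^2-\omega_k^2)^2},\qquad
\Delta_{k,2}=\gamma\sum_{j:\,Gu_j=0}\frac{\omega_k^2\omega_j^2}{(\omega_j^2-\omega_k^2)^2}.
\end{equation}

\begin{theorem}\label{T1}
Let $T_n\to T$ in trace norm and $G_n\to G$ in Hilbert--Schmidt norm, where $T$ is injective with simple eigenvalues.
\begin{itemize}
\item[(a)] If $Gu_k=0$, then $X^{(n)}_{k,i}\to\infty$. Otherwise
\[
X_{k,i}\le\liminf_{n\to\infty}X^{(n)}_{k,i}\le\limsup_{n\to\infty}X^{(n)}_{k,i}\le X_{k,i}+\Delta_{k,i}.
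\]
If, in addition, the systems $(T_n,G_n)$ are stable and $G_n$ has rank one, then $X_{k,i}^{(n)}\to X_{k,i}+\Delta_{k,i}$.
\item[(b)] Consider chains with arbitrary masses, stiffnesses and dampers. Suppose that the measures \eqref{embed} converge weakly to $\mu$ and $\nu$, that $\operatorname{supp}\mu=[0,1]$, and that the string $(\mu,\nu)$ is stable. Then $\Fen/\tau_n$ and $\Fdis/\tau_n^3$ converge to the corresponding criteria of this string, which are finite.
\end{itemize}
\end{theorem}

\begin{proof}
The inequality $\|T_n^{1/2}-T^{1/2}\|_F^2\le\tr|T_n-T|$ of \cite{PS} shows that $\|L_n-L\|_F\to0$. Since $\omega_k$ is simple, $\omega_k^{(n)}$ is simple for large $n$ and tends to $\omega_k$, and we can arrange that $u_k^{(n)}\to u_k$. Fatou's lemma in \eqref{inv} gives the lower bound. This includes the case $Gu_k=0$, in which $X_{k,i}=\infty$.

Let $Gu_k\ne0$. Then $\gamma_n\to\gamma>0$, $d_n\to d$ and $\|S_i^{(n)}-S_i\|_F\to0$. Choose a subsequence that realizes the upper limit. By \eqref{W} we may assume that $W_n$ converges in the weak operator topology to some $W'$ with $0\le W'\le\frac\gamma2I$ and $LW'+W'L^*=-dd^*$. Hence
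\[
W'=\int_0^te^{Ls}dd^*e^{L^*s}ds+e^{Lt}W'e^{L^*t},
\]
and letting $t\to\infty$ gives $W'\le W+\frac\gamma2P$. Since $S_i^{(n)*}S_i^{(n)}\to S_i^*S_i$ in trace norm,
\[
X_{k,i}^{(n)}\longrightarrow\tr(S_iW'S_i^*)\le X_{k,i}+\Delta_{k,i}
\]
along the subsequence.

In the stable rank one case, $P_n$ projects onto $\ker L_n$, so $S_i^{(n)}P_n=0$. The limit $G$ also has rank one. Proposition \ref{P1} therefore gives
\[
X_{k,i}^{(n)}=\frac{\gamma_n}2\|S_i^{(n)}\|_F^2\longrightarrow\frac\gamma2\|S_i\|_F^2=X_{k,i}+\Delta_{k,i}.
\]
This proves (a). Part (b) follows because the sums \eqref{Delta} are empty for a stable string.
\end{proof}

A string is stable as soon as one damper avoids the countable set of zeros of its modes. The hypothesis on $\mu_n$ holds with $\tau_n=N$ when $m_j,\kappa_j$ are samples of positive continuous functions at the points $j/N$, and also when they are periodic in $j$.

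\begin{remark}
Part (a) is not restricted to chains. It applies to the homogeneous simply supported rod, with $V=H^2\cap H_0^1$. It also applies to conforming finite elements and spectral truncations, where $T_n=\Pi_nT\Pi_n$ and $G_n=\Pi_nG\Pi_n$ with orthogonal projections $\Pi_n\to I$ strongly.
\end{remark}

\subsection{Uniform estimate of the trace -- homogeneous chain}\label{S33}

From now on the chain is homogeneous, $\tau_n=N$ and $p_a=\ell_a/N$. We compare it with the string $\mu=dx$, $\nu=\sum v_a\delta_{p_a}$. Quantities belonging to the scaled chain carry a hat. After merging dampers attached to the same mass we have $r\le n$.

In the basis $\phi_{\pm j}=(e_{j,2}\mp\ii e_{j,1})/\sqrt2$, the string is described by
\begin{equation}\label{modal}
\dot y_j=\ii\omega_jy_j-b_j^T\sum_lb_ly_l,\qquad
\omega_j=j\pi,\qquad b_j=\big(\sqrt{v_a}\sin|j|\pi p_a\big)_{a=1}^r ,
\end{equation}
where $j\in\mathbb Z\setminus\{0\}$ and sums are taken symmetrically. The chain obeys the same equations for $1\le|j|\le n$, with the same $b_j$ and with $\hat\omega_j=2N\sin(j\pi/2N)$.

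Fix $k$ with $2\pi k\le N$, and write $\omega=\omega_k$, $b=b_k$, $X_i=X_{k,i}$. If $b=0$, then $X_i=\hat X_i=\infty$. We assume $b\ne0$, so that both are finite by Proposition \ref{P1}. Note that $\gamma=2\|b\|^2/\omega^2$.

For real $\xi$ different from all $\omega_j$, define
\[
H(\xi)=\sum_j\frac{b_jb_j^T}{\omega_j-\xi},\qquad
h=(I+\ii H)^{-1}b,\qquad
(\Psi f)_j=\frac{b_j^T(I+\ii H)^{-1}f}{\omega_j-\xi}\quad(f\in\mathbb C^r),
\]
and put $\psi=\|\Psi\|_F^2$. For $\sigma=\pm k$, let $y^\sigma(\xi)$ be the limit of $(\lambda-A)^{-1}\phi_\sigma$ as $\lambda\to\ii\xi$ from the right. Solving \eqref{modal} gives
\begin{equation}\label{y}
y^\sigma=\frac{\ii\phi_\sigma+\Psi b}{\omega_\sigma-\xi},\qquad\text{that is,}\qquad
y_j^\sigma=\frac{\ii\delta_{j\sigma}}{\omega_\sigma-\xi}+\frac{b_j^Th}{(\omega_\sigma-\xi)(\omega_j-\xi)} .
\end{equation}
Let $\Gamma(\xi)$ be the Gram matrix of $y^{k},y^{-k}$, and let $Y^2=\tr\Gamma$. By Plancherel's theorem,
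\begin{equation}\label{planch}
X_i=\frac1{2\pi}\int_{\mathbb R}a_i^*\,\Gamma(\xi)\,a_i\,d\xi ,
\end{equation}
where the unit vector $a_i\in\mathbb C^2$ holds the coordinates of $e_{k,i}$ in the basis $\phi_{\pm k}$. The same formulas hold for the chain.

The next bounds are uniform in the viscosities. The first uses the fact that $\psi$ is the derivative of a phase, an idea familiar from the time delay of scattering theory \cite{Smith}.

\begin{prop}\label{P2}
For either model and every interval $\mathcal J$,
\begin{equation}\label{phase}
\int_{\mathcal J}\psi\,d\xi\le\pi r+2\pi\,\#\{j:\omega_j\in\mathcal J\}.
\end{equation}
Moreover,
\begin{equation}\label{low}
\frac1{3\omega}\le X_1,\qquad
\frac{\omega^2\|h(\xi)\|^2}{(\omega^2-\xi^2)^2}\le X_1,\qquad
\|b\|^2\le\omega^2X_1,\qquad
\int_{|\xi|\le2\omega}Y^2d\xi\lesssim X_1 .
\end{equation}
\end{prop}

\begin{proof}
Between the poles, $\psi=\tr\big(H'(I+H^2)^{-1}\big)$ is the derivative of $\tr\arctan H$, a function with values in $[-\pi r/2,\pi r/2]$. Near $\omega_j$, the matrix $H$ differs from a continuous symmetric matrix function by a term of rank at most one. By interlacing of eigenvalues, $\tr\arctan H$ differs there from a continuous function by at most $\pi$. Its jump at $\omega_j$ is thus at most $2\pi$ in modulus, and \eqref{phase} follows.

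Write $e_i=e_{k,i}$. From $Ae_1=-\omega e_2$ we get $\|e^{At}e_1\|\ge1-\omega t$, which gives the first bound in \eqref{low}.

For $\operatorname{Re}\lambda>0$ let $y=(\lambda-A)^{-1}e_1$ and $f=\sum_lb_ly_l$. The energy balance reads $\operatorname{Re}\langle e_1,y\rangle=\operatorname{Re}\lambda\,\|y\|^2+\|f\|^2$. Using $A^*=JAJ$ and $Je_1=e_1$, we obtain
\[
\|f\|^2\le\int_0^\infty|\langle e^{At}e_1,e_1\rangle|\,dt
=\int_0^\infty|\langle e^{At/2}e_1,Je^{At/2}e_1\rangle|\,dt\le2X_1 .
\]
As $\lambda\to\ii\xi$, the vector $f$ tends to $-\sqrt2\,\omega h/(\omega^2-\xi^2)$. This gives the second bound. The third is the case $\xi=0$, since $H(0)=0$.

Finally, with $R=(\lambda-A)^{-1}$ we have $\omega Re_2=e_1-\lambda Re_1$. In the limit $\lambda\to\ii\xi$ with $|\xi|\le2\omega$, this gives $Y^2=\|Re_1\|^2+\|Re_2\|^2\lesssim\|Re_1\|^2+\omega^{-2}$. The integral of the right-hand side is $\lesssim X_1+\omega^{-1}\lesssim X_1$.
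\end{proof}

We now relate the two models. For $|\xi|<\pi N$ put
\[
\alpha=\frac\xi{2N},\qquad\beta_j=\frac{j\pi}{2N},\qquad
\hat\xi=2N\sin\alpha,\qquad\chi(\xi)=\frac{d\xi}{d\hat\xi}=\frac1{\cos\alpha}.
\]
Hatted functions are evaluated at $\hat\xi$. Since $Np_a$ is an integer, $b_l=0$ if $N\mid l$, and $b_lb_l^T=b_jb_j^T$ if $l\equiv\pm j\pmod{2N}$. The partial fraction expansion of the cotangent therefore gives
\[
H(\xi)=\sum_{j=1}^nb_jb_j^T\,\frac{\cot(\beta_j-\alpha)-\cot(\beta_j+\alpha)}{2N}
=\sum_{j=1}^n\frac{b_jb_j^T\sin\alpha\cos\alpha}{N(\sin^2\beta_j-\sin^2\alpha)} .
\]
The last sum without the factor $\cos\alpha$ is $\hat H$. Hence
\begin{equation}\label{transfer}
\hat H=\chi H,\qquad\hat h=(I+\ii\chi H)^{-1}b,\qquad\|\hat h\|\le\|h\|\le\|b\| .
\end{equation}
Seen from the dampers, the chain at frequency $\hat\xi$ is thus exactly the string at frequency $\xi$ with all viscosities multiplied by $\chi$.

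In the same way, for $1\le j\le n$,
\begin{align*}
\Lambda_j&:=\sum_{l\equiv\pm j\ (2N)}\frac1{(\omega_l-\xi)^2}
=\frac{\sin^2\alpha+\sin^2\beta_j-2\sin^2\alpha\sin^2\beta_j}{2N^2(\sin^2\beta_j-\sin^2\alpha)^2},\\
\hat\Lambda_j&:=\sum_{l=\pm j}\frac1{(\hat\omega_l-\hat\xi)^2}
=\frac{\sin^2\alpha+\sin^2\beta_j}{2N^2(\sin^2\beta_j-\sin^2\alpha)^2},
\end{align*}
so that
\begin{equation}\label{weights}
\cos2\alpha\le\Lambda_j/\hat\Lambda_j\le1 .
\end{equation}

\begin{prop}\label{P3}
Let $|\xi|\le N$ and $\xi\notin\pi\mathbb Z$. Put $\varepsilon=(\xi^2+\omega^2)/N^2$ and $E^2=\psi\|h\|^2/(|\xi|-\omega)^2$. Then
\[
\|\chi^{-1}\hat\Gamma-\Gamma\|\lesssim\varepsilon(Y^2+E^2)+N^{-2}.
\]
\end{prop}

\begin{proof}
We have $\varepsilon\le5/4$ and $\chi=1+O(\varepsilon)$. Introduce the intermediate vectors $w^\sigma$ with coordinates
\[
w_j^\sigma=\frac{\ii\delta_{j\sigma}}{\omega_\sigma-\xi}+\frac{\chi\,b_j^T\hat h}{(\omega_\sigma-\xi)(\omega_j-\xi)},\qquad j\in\mathbb Z\setminus\{0\}.
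\]
Let $\tilde\Gamma$ be their Gram matrix and $\tilde Y^2=\tr\tilde\Gamma$. By \eqref{transfer}, $\chi\hat h-h=(\chi-1)(I+\ii H)^{-1}\hat h$. Hence
\[
w^\sigma-y^\sigma=\frac{(\chi-1)\Psi\hat h}{\omega_\sigma-\xi},\qquad\|w^\sigma-y^\sigma\|\lesssim\varepsilon E .
\]
It follows that $\|\tilde\Gamma-\Gamma\|\lesssim\varepsilon(Y^2+E^2)$ and $\tilde Y^2\lesssim Y^2+E^2$. It remains to prove
\begin{equation}\label{goal}
\|\hat\Gamma-\tilde\Gamma\|\lesssim\varepsilon\tilde Y^2+N^{-2}.
\end{equation}

Put $\rho_\sigma=(\omega_\sigma-\xi)/(\hat\omega_\sigma-\hat\xi)$. By the mean value theorem, $\rho_\sigma$ is a value of $\chi$ at a point between $\xi$ and $\omega_\sigma$. On that interval $|\chi'|\lesssim\sqrt\varepsilon/N$. Thus
\begin{equation}\label{rho}
\rho_\sigma=1+O(\varepsilon),\qquad|\rho_\sigma-\chi(\xi)|\lesssim|\omega_\sigma-\xi|\sqrt\varepsilon/N .
\end{equation}
We split the coordinates into three groups.

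\emph{Indices not congruent to $\pm k$ modulo $2N$.} Their contributions to $\hat\Gamma_{\sigma\sigma'}$ and $\tilde\Gamma_{\sigma\sigma'}$ are
\[
\frac{\rho_\sigma\rho_{\sigma'}\sum_j\hat\Lambda_j|b_j^T\hat h|^2}{(\omega_\sigma-\xi)(\omega_{\sigma'}-\xi)}
\qquad\text{and}\qquad
\frac{\chi^2\sum_j\Lambda_j|b_j^T\hat h|^2}{(\omega_\sigma-\xi)(\omega_{\sigma'}-\xi)},
\]
with sums over $1\le j\le n$, $j\ne k$. The second is at most $\tilde Y^2$ in modulus. By \eqref{weights} and \eqref{rho}, the first is $1+O(\varepsilon)$ times the second.

\emph{The indices $j=\pm k$.} Formula \eqref{y} for the chain gives
\[
\hat y_j^\sigma=\frac{\rho_\sigma\rho_j}\chi\,w_j^\sigma
+\ii\delta_{j\sigma}\frac{\rho_\sigma(\chi-\rho_\sigma)}{\chi\,(\omega_\sigma-\xi)} .
\]
By \eqref{rho}, $|\hat y_j^\sigma-w_j^\sigma|\lesssim\varepsilon\tilde Y+\sqrt\varepsilon/N$. The contributions to the two Gram matrices therefore differ by $O(\varepsilon\tilde Y^2+N^{-2})$.

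\emph{Indices $l\equiv\pm k\pmod{2N}$ with $|l|\ne k$.} These occur only in $\tilde\Gamma$. For them
\[
|w_l^\sigma|=|w_{-\sigma}^\sigma|\,\frac{|\omega_{-\sigma}-\xi|}{|\omega_l-\xi|},\qquad
\sum_l\frac1{(\omega_l-\xi)^2}\lesssim N^{-2},
\]
so $\sum_l|w_l^\sigma|^2\lesssim\varepsilon\tilde Y^2$. The three estimates together give \eqref{goal}.
\end{proof}

Let $F_N$ denote either $\Fen/N$ or $\Fdis/N^3$ for the homogeneous chain, and let $F$ be the corresponding criterion of the string. Integrating the preceding estimates gives our main result.

\begin{theorem}\label{T2}
There is an absolute constant $c$ with the following property. Let $N\ge2\pi k_*$. For any number of dampers, any positions $p_a=\ell_a/N$ and any viscosities, either $F_N=F=\infty$, or both are finite and
\[
|F_N-F|\le c\,\frac{k_*^2}N\,F .
\]
\end{theorem}

\begin{proof}
We may assume that $b_k\ne0$ for all $k\in\mathcal I$. Fix such a $k$. By \eqref{planch},
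\[
2\pi|\hat X_i-X_i|\le\int_{|\xi|\le N}\|\chi^{-1}\hat\Gamma-\Gamma\|\,d\xi
+\int_{|\xi|>N}Y^2d\xi+\int_{|\hat\xi|>2N\sin\frac12}\hat Y^2d\hat\xi .
\]
By \eqref{phase} and $r\le n$, the integrals of $\psi$ and $\hat\psi$ over any interval of length $N$ are $\lesssim N$.

For $|\xi|\le2\omega$ we have $\varepsilon\lesssim\omega^2/N^2$, and \eqref{low} gives $E^2\le9X_1\psi$. By Proposition \ref{P3} and \eqref{low}, this region contributes
\begin{equation}\label{near}
\lesssim\frac{\omega^2}{N^2}X_1\Big(1+\int_{|\xi|\le2\omega}\psi\,d\xi\Big)\lesssim\frac{\omega^2}NX_1 .
\end{equation}

For $|\xi|>2\omega$, formulas \eqref{y} and \eqref{transfer} give $Y^2+E^2\lesssim(1+\|b\|^2\psi)/\xi^2$. Hence
\begin{equation}\label{far}
\|\chi^{-1}\hat\Gamma-\Gamma\|\lesssim(1+\|b\|^2\psi)/N^2\qquad(2\omega<|\xi|\le N),
\end{equation}
and this region contributes $\lesssim(1+\|b\|^2)/N$.

In the last integral we likewise have $\hat Y^2\lesssim(1+\|b\|^2\hat\psi)/\hat\xi^2$, because $\hat\omega_k\le N/2$ and $2\sin\frac12>0.9$. Summing over intervals of length $N$ shows that both tails are $\lesssim(1+\|b\|^2)/N$.

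By \eqref{low}, $1+\|b\|^2\lesssim\omega^2X_1$. Altogether,
\[
|\hat X_{k,i}-X_{k,i}|\lesssim\frac{k^2}NX_{k,1},\qquad i=1,2 .
\]
Now sum over $k\in\mathcal I$. For the displacement criterion use also $\hat\omega_k^{-2}=\omega_k^{-2}(1+O(k^2/N^2))$.
\end{proof}

Because the error is relative and uniform, the estimate survives minimization over any set of positions and viscosities. No a priori bound on the optimal viscosities is needed.

\subsection{Optimal positions of several dampers}\label{S34}

Fix $r\ge1$, the set $\mathcal I$ and one of the two criteria. A \emph{configuration} is a point $\theta=(p,v)\in(0,1)^r\times(0,\infty)^r$. By \eqref{modal}, the stable configurations of the chain and of the string form the sets
\[
\Theta_N=\{\theta:\ p_a=\ell_a/N,\ \gcd(\ell_1,\dots,\ell_r,N)=1\},\qquad
\Theta=\{\theta:\ \text{some }p_a\text{ is irrational}\}.
\]
Thus $\Theta_N$ consists of the grid configurations for which the Lyapunov equation is uniquely solvable. For $r=1$ this is the nonvanishing condition under which the trace formula is stated in \cite{TV}. Put
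\[
f_N=\inf_{\Theta_N}F_N,\qquad f=\inf_\Theta F .
\]
By Propositions \ref{P1} and \ref{P2}, $0<f<\infty$. To allow for dampers that degenerate along a minimizing sequence, we measure distances in the compact metrizable space $[0,1]^r\times[0,\infty]^r$. Let $\mathcal O$ be the set of limits in this space of sequences $\theta^{(j)}\in\Theta$ with $F(\theta^{(j)})\to f$. It is nonempty and depends only on $r$, $\mathcal I$ and the criterion.

\begin{theorem}\label{T3}
As $N\to\infty$, we have $f_N\to f$. If $\theta_N\in\Theta_N$ and $F_N(\theta_N)-f_N\to0$, then $\operatorname{dist}(\theta_N,\mathcal O)\to0$. Conversely, every point of $\mathcal O$ is the limit of such a sequence.
\end{theorem}

\begin{proof}
By inclusion--exclusion, an interval of length $\delta N$ contains at least $\delta\varphi(N)-d(N)$ integers coprime to $N$, where $\varphi$ is Euler's function and $d(N)$ is the number of divisors. For fixed $\delta>0$ this is positive for all large $N$. Hence every $\theta\in\Theta$ is the limit of a sequence $\theta_N\in\Theta_N$, and Theorem \ref{T1}(b) gives
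\begin{equation}\label{rec}
F_N(\theta_N)\to F(\theta).
\end{equation}
Consequently $\limsup f_N\le f$.

Now let $N$ be large and let $\theta_N\in\Theta_N$ be arbitrary. The undamped modes of the \emph{string} with configuration $\theta_N$ are exactly $j=N,2N,\dots$. By \eqref{low} we have $\gamma\le2X_{k,1}$, so \eqref{Delta} gives $\Delta_{k,i}\lesssim k^2N^{-2}X_{k,1}$. Apply Theorem \ref{T1}(a) to a sequence of strings whose configurations lie in $\Theta$ and tend to $\theta_N$. We obtain $\theta_N'\in\Theta$ with $\operatorname{dist}(\theta_N',\theta_N)\le1/N$ and
\begin{equation}\label{comp}
f\le F(\theta_N')\le\big(1+O(k_*^2/N^2)\big)F(\theta_N)\le\big(1+O(k_*^2/N)\big)F_N(\theta_N).
\end{equation}
The last step is Theorem \ref{T2}, and the constants are absolute. Thus $\liminf f_N\ge f$.

If $F_N(\theta_N)-f_N\to0$, then \eqref{comp} shows that $F(\theta_N')\to f$. So every accumulation point of $(\theta_N)$ lies in $\mathcal O$, and compactness gives the second assertion. For the third, apply \eqref{rec} to each term of a minimizing sequence that converges to the given point, and take a diagonal sequence.
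\end{proof}

\section{Illustration of the main results}\label{S4}

\begin{example}[one damper in closed form]
Consider the string with $r=1$ and $b_k\ne0$. Proposition \ref{P1} and the parallelogram law give
\[
\sum_{i=1}^2(X_{k,i}+\Delta_{k,i})=\frac\gamma2\big(\|S_1\|_F^2+\|S_2\|_F^2\big)=b_k^2\,\|R\|_F^2,\qquad R=(\ii\omega_k-A)^{-1}.
\]
Write $\delta_j=\omega_k-\omega_j$, and let $j$ run over $\mathbb Z\setminus\{0,k\}$. By \eqref{modal}, the entries of $R$ vanish except for
\[
R_{jj}=\frac1{\ii\delta_j},\qquad R_{jk}=R_{kj}=-\frac{b_j}{\ii b_k\delta_j},\qquad
R_{kk}=\frac1{b_k^2}\Big(1+\sum_j\frac{b_j^2}{\ii\delta_j}\Big).
\]
This recovers the formula of \cite{Ves90}. The Fourier series of the first two Bernoulli polynomials give, with $\vartheta=k\pi p$,
\[
\sum_j\frac1{\delta_j^2}=\frac13-\frac1{k^2\pi^2},\quad
\sum_j\frac{b_j^2}{\delta_j}=v\Big(p-\frac12\Big)\sin2\vartheta,\quad
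\sum_j\frac{b_j^2}{\delta_j^2}=v\Big(\frac{\sin^2\vartheta}3+p(1-p)\cos2\vartheta\Big).
\]
If $p$ has reduced denominator $q$, then $\Delta_{k,1}+\Delta_{k,2}=b_k^2\sum_{q\mid j}\delta_j^{-2}$. Collecting terms, we find
\begin{equation}\label{one}
X_{k,1}+X_{k,2}=\frac1{v\sin^2k\pi p}+v\Big(p^2+(1-p)^2-\frac{\sin^2k\pi p}{q^2\sin^2(k\pi/q)}\Big).
\end{equation}
For irrational $p$, read $q\sin(k\pi/q)$ as $k\pi$.

In \cite{TV} the damper is placed by interpolating the modal vector. This model also satisfies the hypotheses of Theorem \ref{T1}(a), by dominated convergence in modal coordinates, since $\hat\omega_j\ge2j$. For irrational $p$ and $\mathcal I=\{1,\dots,s\}$, the limit in \cite[Theorem 1]{TV} is therefore
\begin{equation}\label{eta}
\eta_1(p,s)=2\Big(\sum_{k=1}^s\frac1{\sin^2k\pi p}\Big)^{1/2}
\Big(s\big(p^2+(1-p)^2\big)-\sum_{k=1}^s\frac{\sin^2k\pi p}{k^2\pi^2}\Big)^{1/2}.
\end{equation}
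For $s=5$ and $p=0.430,\ 0.435,\ 0.440$, the right-hand side is $11.97,\ 11.84,\ 11.99$. This agrees with the optimal position $0.435$ computed in \cite{TV}.
\end{example}

\begin{example}[stability cannot be omitted]
Take $r=1$, $\mathcal I=\{1,2\}$ and the energy criterion \eqref{en}, and minimize over \emph{all} grid positions. By \eqref{one}, $F=a/v+\beta v$, with minimum $2\sqrt{a\beta}$ over $v$, where
\[
a=\frac5{4\sin^2\pi p}+\frac1{4\cos^2\pi p}\ge\frac{(1+\sqrt5)^2}4>\frac{13}5 .
\]
By symmetry let $p<1/2$. At $p=1/3$ we have $a\beta=\frac83\cdot\frac89=\frac{64}{27}$. Every other $p$ is irrational or has $q\ge4$, so
\[
\beta\ge2\big(p^2+(1-p)^2\big)-\tfrac18\sin^2\pi p-\tfrac1{16}\sin^22\pi p .
\]
Since $a$ increases on $[1/3,1/2)$, we get the following lower bounds.
\[
\begin{array}{|c||c|c|c|}\hline
p&(0,1/3)&(1/3,3/8]&[3/8,1/2)\\\hline
a&13/5&8/3&3\\
\beta&133/144&57/64&13/16\\\hline
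\end{array}
\]
In each column $a\beta\ge19/8>64/27$. By Theorem \ref{T2}, for large $N$ divisible by $3$ the optimal positions are exactly $1/3$ and $2/3$.

For prime $N$ every position is stable. By Theorem \ref{T3}, the optimal positions then approach the minimizers of the right-hand side of \eqref{eta} with $s=2$. The logarithmic derivative of its square at $p=1/3$ is
\[
\frac\pi{\sqrt3}-\frac{4/3+\sqrt3/(4\pi)}{10/9-15/(16\pi^2)}>0.3 ,
\]
so neither $1/3$ nor $2/3$ is a minimizer. If undamped non-dominant modes are allowed, the optimal position thus depends on the divisors of $n+1$, however large $n$ is.
\end{example}

\begin{example}[the order $1/N$ is attained]
Take the energy criterion with $\mathcal I=\{1\}$, two dampers at $1/3$ and $2/3$ with fixed viscosities $v_1\ne v_2$, and $N$ divisible by $3$. Put $\Pi=v_1v_2$. We show that
\begin{equation}\label{sharp}
\lim_{N\to\infty}N(F_N-F)=-\frac{(v_1-v_2)^2\sqrt\Pi}{8(v_1+v_2)(1+\Pi)^{3/2}}\ne0 .
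\end{equation}
In this example the constants may depend on $v_1,v_2$.

Let $\mathsf s=\sin(\xi/3)$, $\mathsf c=\cos(\xi/3)$ and $B=\diag(\sqrt{v_1},\sqrt{v_2})$. The Green function of the string gives
\[
H=\mathsf s\,B\begin{bmatrix}2\mathsf c&-1\\-1&2\mathsf c\end{bmatrix}^{-1}B .
\]
For a parameter $\chi\ge1$ put $\hat h=(I+\ii\chi H)^{-1}b$ and $Q(\xi,\chi)=\chi\,\hat h^*H'\hat h$. Then
\[
Q=\frac\chi2\cdot
\frac{(1+2\mathsf c^2)(v_1^2+v_2^2)+2\chi^2\Pi^2\mathsf s^2+\mathsf c\,\Pi(7-4\mathsf c^2-\chi^2\Pi\mathsf s^2)}
{|3\mathsf c^2-(1+\chi^2\Pi)\mathsf s^2+2\ii\chi(v_1+v_2)\mathsf s\mathsf c|^2}.
\]
This function is continuous, and periodic in $\xi$. The last term of the numerator changes sign under $\xi\mapsto\xi+3\pi$ and does not contribute to the mean. For the other terms substitute $u=\tan(\xi/3)$ and use
\[
\int_{\mathbb R}\frac{(c_0+c_2u^2)\,du}{|a_0-a_2u^2+\ii a_1u|^2}=\frac\pi{a_1}\Big(\frac{c_0}{a_0}+\frac{c_2}{a_2}\Big)\qquad(a_0,a_1,a_2>0).
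\]
The mean of $Q$ over a period is then
\[
\bar Q(\chi)=\frac{v_1+v_2}4+\frac{(v_1-v_2)^2}{4(v_1+v_2)(1+\chi^2\Pi)} .
\]

We have $F=\frac1\pi\int_0^\infty Y^2d\xi$, and likewise for the chain. Fix $0<\delta<1/2$ and let $N\to\infty$. By \eqref{phase} with $r=2$, the first bound in \eqref{near}, and \eqref{far}, the range $\xi\le2\delta N$ contributes $O(\delta/N)$ to $F_N-F$. Beyond this range, \eqref{y} gives
\[
Y^2=2\xi^{-2}(1+\|\Psi b\|^2)(1+O(1/\xi))
\]
for both models. The terms $2\xi^{-2}$ and $2\hat\xi^{-2}$ contribute $\frac1{\pi N}\big(\frac1{\sin\delta}-\frac1\delta\big)=O(\delta/N)$ to the difference. The term with $\hat\Psi$ contributes $O(\delta/N)$ on $\hat\xi\ge2N\cos\delta$, by \eqref{phase}, because only $O(\delta N)$ frequencies lie there.

For the remaining terms we have $\|\Psi b\|^2=Q(\xi,1)$. Also $|\chi\hat h^*H\hat h|\le\|b\|^2$, so \eqref{transfer} gives
\[
\|\hat\Psi b\|^2d\hat\xi=\hat h^*(\chi H)'\hat h\,d\xi=\big(Q(\xi,\chi(\xi))+o(1)\big)\,d\xi
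\]
uniformly for $\delta\le\alpha\le\pi/2-\delta$. Averaging over the periods of $Q$ yields
\[
N(F_N-F)=\frac1\pi\int_\delta^{\pi/2-\delta}\frac{\bar Q(1/\cos\alpha)}{\sin^2\alpha}\,d\alpha-\frac{\bar Q(1)}{\pi\delta}+O(\delta)+o(1).
\]
Letting $\delta\to0$, we see that the limit in \eqref{sharp} exists and equals
\[
\frac1\pi\int_0^{\pi/2}\frac{\bar Q(1/\cos\alpha)-\bar Q(1)}{\sin^2\alpha}\,d\alpha
=-\frac{(v_1-v_2)^2\,\Pi}{4\pi(v_1+v_2)(1+\Pi)}\int_0^{\pi/2}\frac{d\alpha}{\Pi+\cos^2\alpha}.
\]
The last integral is $\pi/(2\sqrt{\Pi(1+\Pi)})$, which proves \eqref{sharp}.
\end{example}

\section{Conclusion and outlook}

The linear and cubic growth laws found in \cite{TV} for one damper hold for any number of dampers and for general chains with a stable string limit. For the homogeneous chain they hold with a relative error of sharp order $1/n$, uniformly over all damper configurations. This uniformity gives the convergence of the optimal values, and of the optimal stable configurations to the set $\mathcal O$.

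\medskip
\noindent\textbf{Open questions.}

\textbf{1.} We have not described $\mathcal O$ for $r\ge2$. In particular, we do not know when it is a single point up to reflection and relabelling of the dampers.

\textbf{2.} We do not know whether the factor $k_*^2$ in Theorem \ref{T2} can be lowered.

\textbf{3.} Theorems \ref{T2} and \ref{T3} rest on the identity \eqref{transfer}, which is special to the homogeneous chain. Their extension to variable masses and stiffnesses remains open.

\end{document}
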